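# The Price of the Worst State: Sample Complexity of Causal Bellman Bounds with Linear Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal Bellman equation of Zhang and Bareinboim bounds the value of a policy from confounded offline data, and their eligibility-trace algorithms learn the bounds in tabular models. We determine how far this extends to linear features on a finite state space. Assume that the features represent the constants and the lower bound exactly, and that at each state the demonstrator disagrees with the target policy with probability in $[p,q]\subset(0,1)$. Let the effective horizon $H$ be at least $4/p$, and let $\epsilon$ be small. For every such feature space and every known start distribution of full support, estimating the lower bound within $\epsilon H$ takes $C_\Delta/\epsilon^2$ transitions in the worst case, up to a logarithm of the number of states and constants depending on $p,q$. Here $C_\Delta$ is a thresholded version of statistical leverage. For affine features on the uniform $D$-cube and fixed $p<q$, it is exponential in $D$, although the ordinary leverage is $D+1$. If the features also represent the upper bound, the ordinary leverage replaces $C_\Delta$. Finally, we give a three-state example in which linear C-TD($\lambda$) diverges in mean for every $\lambda\in[0,1]$.

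## 1 INTRODUCTION

Off-policy evaluation asks for the value of a target policy, given the trajectories of a demonstrator. When the demonstrator reacts to unrecorded variables, this value is generally not identifiable, but it can be bounded. Zhang & Bareinboim (2025) do so with a causal Bellman equation. For the lower bound, a logged step is kept if the demonstrator took the target's action. Otherwise it is replaced by the smallest reward and a jump to the state of least value. Their algorithms C-TD($\lambda$) and C-TB($\lambda$) converge to the resulting bounds in tabular models. Li et al. (2025) have since trained neural networks on an optimality version of the equation.

One might expect function approximation to come cheaply here. The updates follow the demonstrator's own trajectories and use no importance ratios. For on-policy data, linear TD($\lambda$) recovers any value function that the features represent (Tsitsiklis & Van Roy, 1997). We show that the jump to the worst state destroys this guarantee, and we measure its cost.

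Our contributions concern linear features that represent the constants and the lower bound exactly, with disagreement probabilities in a fixed interval $[p,q]\subset(0,1)$.

1. For each feature space and start distribution, we prove a sample lower bound for all algorithms, at long horizons and small error. It holds even for stationary, rapidly mixing logs with overlap (Thm. 1).
2. We match this bound up to a logarithm of the number of states and constants depending on $p,q$. An unknown start distribution adds a term independent of the accuracy (Thm. 2).
3. We show that the cost drops to ordinary leverage if the features represent both bounds (Thm. 3). The drop can be exponential, and we find the exponent for the hypercube (Thm. 4).
4. We show that no choice of $\lambda$ stabilizes the mean of linear C-TD($\lambda$), even on a statistically easy problem (Thm. 5).

Related work is discussed in Appendix A, proofs are in Appendix B, and further examples are in Appendix C.

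**Notations.** Capital letters $S,X,Y$ denote states, actions and rewards. Functions on the state space are treated as vectors, and their products and quotients are pointwise. We write $\|f\|_\nu^2=\mathbb E_\nu[f^2]$ and $t_+=\max\{t,0\}$. Both $\min f$ and $\|f\|_\infty$ range over all states.

## 2 CHALLENGES OF FUNCTION APPROXIMATION

An environment has finite state and action spaces $\mathcal S,\mathcal X$ and unobserved i.i.d. noise $U_t$. The logs are generated by
$$X_t\leftarrow f_X(S_t,U_t),\qquad Y_t\leftarrow f_Y(S_t,X_t,U_t)\in[0,1],\qquad S_{t+1}\leftarrow f_S(S_t,X_t,U_t).$$
Fix a discount $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. The value $V_\pi$ is the expected discounted return when a target policy $\pi(x\mid s)$ replaces $f_X$.

**Causal Bellman Bounds.** From the observational distribution, define $r(s,x)=\mathbb E[Y_t\mathbb 1_{X_t=x}\mid S_t=s]$ and $P_x(s,s')=P(x,s'\mid s)$. Let
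$$r_\pi(s)=\sum_x\pi(x\mid s)r(s,x),\qquad K(s,s')=\sum_x\pi(x\mid s)P_x(s,s'),\qquad \sigma=1-K1 .$$
Thus $\sigma(s)$ is the probability that the demonstrator and the target *disagree* at $s$. The causal Bellman equations are
$$\underline V=r_\pi+\gamma K\underline V+\gamma\sigma\min\underline V,\qquad \overline V=r_\pi+\gamma K\overline V+\sigma\,(1+\gamma\max\overline V).\tag{1}$$
Both right-hand sides are $\gamma$-contractions in the max norm, so the solutions are unique. Theorem 1 of Zhang & Bareinboim (2025) states that $\underline V\le V_\pi\le\overline V$. Their lower bound on action values can be written as
$$\underline Q(\cdot,x)=\gamma\min\underline V+r(\cdot,x)+\gamma P_x(\underline V-\min\underline V).\tag{2}$$
The optimality equation of Li et al. (2025) is Eq. (2) with $\max_{x'}\underline Q(\cdot,x')$ in place of $\underline V$.

**The Learning Problem.** Fix a $d$-dimensional linear space $\mathcal F\subseteq\mathbb R^{\mathcal S}$ containing the constants, a distribution $\mu$ of full support, and numbers $0<p\le q<1$. An environment and a target policy form an *admissible instance* if
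$$\underline V\in\mathcal F\qquad\text{and}\qquad p\le\sigma(s)\le q\ \text{ for all } s .$$
The logs are independent trajectories started from $\mu$. A learner knows $\mathcal F,\pi,\gamma,p,q$ and reads $n$ transitions in total. After each transition, it may continue along the current trajectory or move to a new one. This covers i.i.d. transitions, episodes, and a single long trajectory.

**Two Predictions.** Define $R=(I-\gamma K)^{-1}r_\pi$ and $N=(I-\gamma K)^{-1}1$. These are the expected discounted reward and duration up to the first disagreement. Put
$$\ell=\frac1{1-\gamma+\gamma q},\qquad h=\frac1{1-\gamma+\gamma p},\qquad c=\frac{h+\ell}2,\qquad \Delta=\frac{h-\ell}{h+\ell}=\frac{\gamma(q-p)}{2(1-\gamma)+\gamma(p+q)} .\tag{3}$$
Note that $1\le\ell\le h\le\min\{H,1/p\}$ and $1-\Delta\ge\ell/h\ge p$.

**Lemma 1 (Ratio Form).** *Suppose $p\le\sigma\le q$, and let $\rho=(1-\gamma)\min\underline V$. Then $\ell\le N\le h$ and*
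$$\underline V=H\rho+R-\rho N,\qquad \rho=\min_s R(s)/N(s)\in[0,1].\tag{4}$$
*Moreover, $\overline V-\underline V$ is a positive multiple of $1-(1-\gamma)N$.*

The features represent only one combination of the two predictions, $R-\rho N$, and its coefficient $\rho$ is unknown. Suppose some $g\in\mathcal F$ has minimum zero but agrees with $N$ on nearly all of the data. Then lowering $\rho$ is almost undetectable, and the change is multiplied by $H$ in Eq. (4). The next definition measures how well such a function $g$ can hide.

**Definition 1 (Thresholded Leverage).** For $\Delta\in[0,1)$, let $\psi_\Delta(t)=(|t|-\Delta)_+/(1-\Delta)$. For a distribution $\nu$ on $\mathcal S$, let
$$C_\Delta(\mathcal F,\nu)=\Big(\min_{u\in\mathcal F,\ \|u\|_\infty=1}\mathbb E_\nu\big[\psi_\Delta(u)^2\big]\Big)^{-1}.\tag{5}$$
We abbreviate $C_\Delta=C_\Delta(\mathcal F,\mu)$.

For a basis $\phi$ of $\mathcal F$, the number $C_0=\max_s\phi(s)^\top\mathbb E_\mu[\phi\phi^\top]^{-1}\phi(s)$ is the usual maximal leverage. In general, $1\le C_0\le C_\Delta\le1/\min_s\mu(s)$.

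## 3 SAMPLE COMPLEXITY OF CAUSAL BOUNDS

### 3.1 A Lower Bound for Every Feature Space

**Theorem 1 (Lower Bound).** *Let $\eta=\min\{p,1-q\}$. Suppose $H\ge4/p$, $0<\epsilon\le\eta^2/80$ and $0<\delta<1/4$. For every $\mathcal F$ and $\mu$, there are two admissible instances with the following property. For any state $s$, a learner that estimates $\underline V(s)$ within $\epsilon H$, with probability at least $1-\delta$ in both instances, must read*
$$n\ \ge\ \frac{\eta^2}{500}\cdot\frac{C_\Delta}{\epsilon^2}\,\log\frac1{4\delta}\tag{6}$$
*transitions, even if it knows $\mu$. The instances also satisfy the following.*

1. *They have two actions and share the same deterministic target, propensities and observed state transitions. Every propensity is at least $\eta$.*
2. *The logged state is redrawn from $\mu$ with probability $p$ at each step, and otherwise stays put.*
3. *$\underline Q(\cdot,x)\in\mathcal F$ for both actions, and $\underline Q$ solves the optimality equation.*
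4. *The true value $V_\pi$ equals $\underline V$.*

By item 3, the result also covers methods that model action values linearly, for evaluation or for the optimality equation.

By item 4, conservative inference does not avoid the cost. The proof shows that the two true values differ by more than $2\epsilon H$. So Eq. (6) also applies to any lower confidence bound on $V_\pi(s)$ that is valid and within $2\epsilon H$ of $\underline V(s)$ with probability $1-\delta$.

### 3.2 A Matching Estimator

Least squares extrapolates $R-\rho N$ correctly to every state. However, it can extrapolate $N$ to zero or below, and then the ratio in Eq. (4) is useless. We use weights that reproduce $\mathcal F$ and keep every function with values in $[\ell,h]$ positive.

**Algorithm 1 (Thresholded Ratio Estimator).** The inputs are a budget $n$ and a threshold $\Delta$.

1. Take $k=\lfloor pn/2\rfloor$ trajectories, with start states $S^1,\dots,S^k$. Along trajectory $i$, draw $X'_t\sim\pi(\cdot\mid S_t)$, and stop at the first time $\tau_i\ge1$ with $X'_t\ne X_t$. Record
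$$\mathsf R_i=\sum_{t=1}^{\tau_i-1}\gamma^{t-1}Y_t,\qquad \mathsf N_i=\sum_{t=1}^{\tau_i}\gamma^{t-1}.$$
2. Let $\nu=\mu$ if $\mu$ is known. Otherwise, let $\nu$ be the empirical distribution of the start states.
3. For each $s$, let $u_s$ minimize $\mathbb E_\nu[(|u|-\Delta)_+^2]$ over $u\in\mathcal F$ with $u(s)=1$. Let $w_s$ be the multiple of $\operatorname{sign}(u_s)(|u_s|-\Delta)_+$ with $\mathbb E_\nu w_s=1$.
4. Compute $\hat R_s=\frac1k\sum_iw_s(S^i)\mathsf R_i$ and $\hat N_s=\frac1k\sum_iw_s(S^i)\mathsf N_i$. Return
$$\hat V(s)=H\hat\rho+\hat R_s-\hat\rho\hat N_s,\qquad\text{where }\hat\rho=\min_s\hat R_s/\hat N_s .$$

The algorithm returns zero if the budget runs out or a step is undefined.

**Theorem 2 (Upper Bound).** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. There is a universal constant $c_0$ such that, if $\mu$ is known and*
$$n\ \ge\ \frac{c_0}{p^5}\cdot\frac{C_\Delta}{\epsilon^2}\,\log\frac{|\mathcal S|}{\delta},\tag{7}$$
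*then Alg. 1 satisfies $\|\hat V-\underline V\|_\infty\le\epsilon H$ with probability at least $1-\delta$ on every admissible instance. If $\mu$ is unknown, the same holds after adding $c_0p^{-1}C_\Delta\,d\log(2C_\Delta/p)$ to the right-hand side.*

For known $\mu$, Eqs. (6) and (7) differ by a logarithm of $|\mathcal S|$ and by constants depending on $p,q$. When $\delta\le\min\{1/8,1/|\mathcal S|\}$, only the constants remain.

### 3.3 Representing Both Bounds

A pessimistic learner has no obvious use for the upper bound. Nevertheless, knowing that its features represent $\overline V$ changes the cost of learning $\underline V$.

**Theorem 3 (Two-Sided Realizability).** *Restrict attention to admissible instances with $\overline V\in\mathcal F$. Then Thm. 2 holds with $C_0$ in place of $C_\Delta$, for Alg. 1 run with threshold $0$. The same guarantee is attainable for $\overline V$. Conversely, under the conditions of Thm. 1, the lower bound in Eq. (6) holds for this class with $C_0$ in place of $C_\Delta$.*

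## 4 EXAMPLES

The gap between $C_0$ and $C_\Delta$ can be exponential for perfectly conditioned features. Let $J(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$. This function is increasing on $[0,1]$ and satisfies $t^2/2\le J(t)\le t^2$.

**Theorem 4 (Hypercube).** *Let $\mu$ be uniform on $\mathcal S=\{-1,1\}^D$, and let $\mathcal F$ be the affine functions. Then $C_0=D+1$, while for $D\ge3/(1-\Delta)$,*
$$\tfrac12\,e^{DJ(\Delta)}\ \le\ C_\Delta\ \le\ (D+1)^3e^{DJ(\Delta+3/D)} .\tag{8}$$

For instance, take $\gamma=0.99$, $[p,q]=[1/4,3/4]$, and fixed small $\epsilon,\delta$. Learning a representable lower bound then takes $\Omega(e^{0.12D})$ transitions in the worst case. If the upper bound is also representable, $O(D^2)$ transitions suffice.

Eq. (8) also shows that $C_\Delta$ is polynomial in $D$ exactly when $\Delta=O(\sqrt{\log D/D})$. In this example, one-sided realizability gives a polynomial guarantee only if the disagreement probability is nearly constant across states.

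We now turn to C-TD($\lambda$) itself. Its direct linear version with offline updating fixes $V=\phi^\top\beta_k$ during the $k$-th trajectory, which has length $T$. With $\pi_t=\pi(X_t\mid S_t)$ and $e_1=\phi(S_1)$, it computes
$$\begin{aligned}\delta_t&=\pi_t\big(Y_t+\gamma V(S_{t+1})\big)+(1-\pi_t)\,\gamma\min V-V(S_t),\\ e_{t+1}&=\gamma\lambda\pi_te_t+\phi(S_{t+1}),\qquad\quad \beta_{k+1}=\beta_k+\alpha_k\textstyle\sum_{t=1}^T\delta_te_t .\end{aligned}\tag{9}$$
Indicator features give the tabular method, whose convergence theorem is unaffected by the next result.

**Theorem 5 (Divergence for Every Trace).** *Let $\gamma\in(4/5,1)$. There is an admissible instance with three states, two features, stationary logs and $C_\Delta\le50$ that has the following property. For every $\lambda\in[0,1]$, every $T\ge1$, and all deterministic step sizes $\alpha_k\ge0$ with $\sum_k\alpha_k=\infty$, the iterates of Eq. (9) started from $\beta_0=0$ satisfy $\|\mathbb E\beta_k\|\to\infty$.*

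## 5 CONCLUSIONS

With linear features and disagreement probabilities in a fixed interval inside $(0,1)$, thresholded leverage governs the cost of learning a causal lower bound. It equals the ordinary leverage in tabular models (Appendix C), so tabular analyses cannot see the difference.

Our results assume exact representation. The dependence on $p,q$ and the factor $\log|\mathcal S|$ are not matched. Algorithm 1 solves one convex program per state, so it shows statistical attainability and is not efficient for large state spaces.

## A RELATED WORK

This paper draws on three lines of research: partial identification, robust reinforcement learning, and lower bounds for linear policy evaluation.

**Partial Identification in Sequential Decisions.** The causal Bellman equation (Zhang & Bareinboim, 2025) applies the bounds of Manski (1990) at every step. Its learning guarantees are tabular and asymptotic. Li et al. (2025) use neural networks, approximate the worst state by sampling, and evaluate the method empirically. Under sensitivity models, Bruns-Smith & Zhou (2023) and Bennett et al. (2024) obtain finite-sample guarantees from completeness assumptions on the function class. Kausik et al. (2024) prove lower bounds that arise from non-identifiability and persist with infinite data. The quantity studied here is identified, and our lower bound concerns the data needed to learn it.

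**Robust Reinforcement Learning.** Eq. (1) is a robust Bellman equation for a contamination set whose level $\sigma(s)$ is unknown and varies with the state. Wang & Zou (2021) treat a known constant level, and their linear method converges to a stationary point of a projected objective. Tamar et al. (2014) impose a domination condition, without which projected robust iteration can diverge. Thm. 5 shows that traces of any length fail to prevent divergence for Eq. (1).

Panaganti et al. (2022) assume approximate completeness and remove the minimum over states by assuming a fail state. More recent guarantees use approximate closure under Bellman updates (Mandal et al., 2025) or smooth transition densities bounded away from zero (Cheng et al., 2026). We need no closure, smoothness or fail state.

**Linear Policy Evaluation and Minimax Estimation.** Realizability and well-conditioned features are known to be insufficient for unconfounded off-policy evaluation (Amortila et al., 2020; Wang et al., 2021; Zanette, 2021). Our construction shares an idea with those works: it hides a feature direction whose Bellman residual nearly vanishes on the data. Their examples use specially designed features and observed transitions that shift the data distribution. Thm. 1 applies to every feature space containing the constants, and its logs are stationary. Perdomo et al. (2023) and Amortila et al. (2026) analyze linear estimators for the ordinary Bellman equation, which has no minimum over states.

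Two of our tools are classical in spirit. The ratio in Lemma 1 parallels the restart formulation of the Gittins index (Katehakis & Veinott, 1987). Deriving weights from the dual of a hardest two-point problem follows Donoho (1994) and Juditsky & Nemirovski (2009). *We know of no earlier result that characterizes the sample complexity of causal Bellman bounds under function approximation, or that separates one-sided from two-sided realizability.*

## B PROOFS

We prove the results in the order in which they were stated.

**Lemma 1 (Ratio Form).**

*Proof.* Since $K1+\sigma=1$, a function $V$ solves the first equation in Eq. (1) if and only if
$$(I-\gamma K)(V-\min V)=r_\pi-(1-\gamma)\min V .\tag{10}$$
Hence $\underline V-\min\underline V=R-\rho N$.

The row sums of $K$ lie in $[1-q,1-p]$, so $N=\sum_{t\ge0}\gamma^tK^t1$ lies in $[\ell,h]$. The function $R-\rho N$ has minimum zero and $N>0$, which gives $\rho=\min R/N$. As $0\le R\le N$, we have $\rho\in[0,1]$.

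Subtracting the two equations in Eq. (1) gives
$$(I-\gamma K)(\overline V-\underline V)=\big(1+\gamma(\max\overline V-\min\underline V)\big)\,\sigma ,$$
and the scalar factor is at least $1$. Finally, $(I-\gamma K)1=1-\gamma+\gamma\sigma$, so $(I-\gamma K)^{-1}\sigma=(1-(1-\gamma)N)/\gamma$. $\square$

**Theorem 1 (Lower Bound).**

*Proof.* We construct the instances, compute their values, and then bound the information in the logs.

*Stage 1: the instances.* Let $u$ attain the minimum in Eq. (5). Choose its sign so that $u(s^*)=1$ for some state $s^*$. Let $v$ be $u$ clipped to $[-\Delta,\Delta]$, and put
$$g=c(1-u),\qquad N=c(1-v),\qquad z=\frac gN-1=\frac{v-u}{1-v}.\tag{11}$$
Then $g\in\mathcal F$, $g(s^*)=0$ and $0\le g\le2c\le2/p$. Also $\ell\le N\le h$. Since $1-v\ge1-\Delta$,
$$|z|\le\psi_\Delta(u)\le1,\qquad \mathbb E_\mu[z^2]\le1/C_\Delta .\tag{12}$$
Define $\sigma$ by $1/N=1-\gamma+\gamma\sigma$. Then $p\le\sigma\le q$.

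Actions and rewards are binary, and the target always plays action $1$. The two instances are indexed by $\theta\in\{0,5\epsilon\}$. In both, $P(X=0\mid s)=\sigma(s)$, and
$$P(X=1,Y=1\mid s)=\frac\eta2+\theta z(s),\qquad P(X=0,Y=1\mid s)=\frac\eta4-\theta z(s).\tag{13}$$
These probabilities are valid because $\theta\le\eta^2/16$ and both propensities are at least $\eta$.

Given the state and action, the next state is independent of the reward. After action $1$, the state stays put. After action $0$, it is redrawn from $\mu$ with probability $p/\sigma(s)$ and otherwise stays put. This proves items 1 and 2.

To realize this law, let $U_t$ contain one draw $(x_s,y_s,s'_s)$ from it for each state $s$. At state $s$, the demonstrator plays $x_s$. Playing $x_s$ yields reward $y_s$ and next state $s'_s$. Playing the other action yields reward $0$ and next state $s^*$.

*Stage 2: the values.* Here $K=P_1=\operatorname{diag}(1-\sigma)$, so $I-\gamma K$ is multiplication by $1/N$. Consider
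$$V^\theta=H\Big(\frac\eta2-\theta\Big)+\theta g\ \in\ \mathcal F .\tag{14}$$
Its minimum is $m=H(\eta/2-\theta)$, attained at $s^*$. We have
$$(I-\gamma K)(V^\theta-m)=\theta g/N=\theta+\theta z=r_\pi-(1-\gamma)m .$$
By Eq. (10), $\underline V=V^\theta$, so both instances are admissible.

The ordinary Bellman equation of the environment is $V=r_\pi+\gamma KV+\gamma\sigma V(s^*)$. The function $V^\theta$ solves it, which proves item 4.

For item 3, first note that $\underline Q(\cdot,1)=V^\theta$. Next,
$$(P_0+P_1)g=(1-p)g+p\,\mathbb E_\mu g,\qquad \gamma P_1g=g-1-z .$$
When we substitute into Eq. (2), the terms in $z$ cancel:
$$\underline Q(\cdot,0)=\gamma m+\frac\eta4+\theta\big(\gamma(1-p)g+\gamma p\,\mathbb E_\mu g-g+1\big)\ \in\ \mathcal F .$$
Eq. (2) also gives $\underline Q(\cdot,0)\le\gamma m+\eta/4+\theta+2\theta/p$, while $\underline Q(\cdot,1)\ge m=\gamma m+\eta/2-\theta$. Since $2\theta+2\theta/p\le4\theta/\eta\le\eta/4$, we obtain $\max_x\underline Q(\cdot,x)=\underline V$. So $\underline Q$ solves the optimality equation.

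Because $g\le2/p\le H/2$, the two instances are separated at every state:
$$V^0-V^{5\epsilon}=5\epsilon(H-g)\ge\tfrac52\,\epsilon H .\tag{15}$$

*Stage 3: the information.* Now let $\theta=5\epsilon$. In instance $0$, the four values of $(X,Y)$ have probabilities at least $\eta/2$, $\eta/2$, $\eta/4$ and $3\eta/4$. Each changes by $\theta|z(s)|$ in instance $\theta$. The KL divergence is at most the $\chi^2$ divergence, so one transition from $s$ contributes at most
$$\frac{\theta^2z(s)^2}{\eta}\Big(2+2+4+\frac43\Big)\le\frac{10\,\theta^2z(s)^2}{\eta}.$$

Let $\mu_t$ be the law of the state from which the $t$-th transition is read. The next such state is either the end of that transition or a fresh draw from $\mu$. So for any learner,
$$\mu_{t+1}\le(1-p)\mu_t+p\mu+\mu .$$
Since $\mu_1=\mu$, induction gives $\mu_t\le2\mu/p$.

Let $\mathbb P^\theta$ and $\mathbb P^0$ be the laws of the learner's transcript. The chain rule and Eq. (12) give
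$$\mathrm{KL}(\mathbb P^\theta\,\|\,\mathbb P^0)\le n\cdot\frac2p\cdot\frac{10\,\theta^2}{\eta\,C_\Delta}\le\frac{500\,n\epsilon^2}{\eta^2C_\Delta}.\tag{16}$$
By Eq. (15), an accurate learner yields a test between the instances whose two error probabilities are each at most $\delta$. The Bretagnolle–Huber inequality says that their sum is at least $\frac12e^{-\mathrm{KL}}$ (Lattimore & Szepesvári, 2020, Theorem 14.2). Hence $\mathrm{KL}\ge\log(1/(4\delta))$, and Eq. (6) follows. $\square$

The upper bound rests on the following dual description of $C_\Delta$.

**Lemma 2 (Weights).** *Suppose $C_\Delta(\mathcal F,\nu)\le C<\infty$. Then the weights of Alg. 1 exist, and $\mathbb E_\nu[w_sf]=f(s)$ for all $f\in\mathcal F$. The margin $b_s=1-\Delta\,\mathbb E_\nu|w_s|$ lies in $(0,1]$, and*
$$\|w_s\|_\nu\le\frac{b_s\sqrt C}{1-\Delta},\qquad\|w_s\|_\infty\le\frac{b_s\,C}{(1-\Delta)^2}.\tag{17}$$

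*Proof.* The constant $1$ is feasible in step 3. Let $u$ be feasible, and put $M=\|u\|_\infty\ge1$. Then $(|u|-\Delta)_+\ge M(1-\Delta)\psi_\Delta(u/M)$, so
$$\big\|(|u|-\Delta)_+\big\|_\nu\ge M(1-\Delta)/\sqrt C .\tag{18}$$
The objective is therefore coercive. Let $u$ now be a minimizer, and put $y=\operatorname{sign}(u)(|u|-\Delta)_+$.

The objective is continuously differentiable, so $\mathbb E_\nu[yf]=0$ for every $f\in\mathcal F$ with $f(s)=0$. For general $f\in\mathcal F$, apply this to $f-f(s)u$ to get
$$\mathbb E_\nu[yf]=\kappa f(s),\qquad\text{where }\kappa=\mathbb E_\nu[yu]=\|y\|_\nu^2+\Delta\,\mathbb E_\nu|y|>0 .$$
Taking $f=1$ shows that $w_s=y/\kappa$. Thus $w_s$ reproduces $\mathcal F$, and $b_s=\|y\|_\nu^2/\kappa\in(0,1]$.

Finally, $\|w_s\|_\nu/b_s=1/\|y\|_\nu$ and $\|w_s\|_\infty/b_s\le M/\|y\|_\nu^2$. Eq. (18) and $M\ge1$ now give Eq. (17). $\square$

**Theorem 2 (Upper Bound).**

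*Proof.* Put $\xi=\epsilon/16$, $\Lambda=\log(12|\mathcal S|/\delta)$ and $C=5C_\Delta$. For $c_0$ large enough, the assumed budget ensures
$$k\ge\frac{9C\Lambda}{p^4\xi^2},\qquad\text{and, for unknown }\mu,\quad k\ge8C_\Delta\Big(d\log\frac{12\sqrt{C_\Delta}}p+\log\frac3\delta\Big).\tag{19}$$
We exclude three events, each of probability at most $\delta/3$, and then bound the error.

*Stage 1: the budget.* Given the past, each transition is a disagreement with probability at least $p$. So the budget runs out with probability at most
$$\Pr(\mathrm{Bin}(n,p)<k)\le e^{-k/4}\le\delta/3 .$$
We may therefore analyze the estimator as if all $k$ segments were read.

*Stage 2: the design.* We claim that $C_\Delta(\mathcal F,\nu)\le C$ except with probability $\delta/3$. This is immediate if $\nu=\mu$.

Otherwise, let $\zeta=p/(4\sqrt{C_\Delta})$. Take a $\zeta$-net of the unit sphere of $(\mathcal F,\|\cdot\|_\infty)$ with at most $(3/\zeta)^d$ points. At each net point $u$, the function $\psi_\Delta(u)^2$ takes values in $[0,1]$ and has $\mu$-mean at least $1/C_\Delta$. By the multiplicative Chernoff bound, its $\nu$-mean is below $1/(2C_\Delta)$ with probability at most $e^{-k/(8C_\Delta)}$. By Eq. (19), these probabilities sum to at most $\delta/3$.

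The map $\psi_\Delta$ is $(1/p)$-Lipschitz. So outside this event, every $u$ on the sphere satisfies
$$\|\psi_\Delta(u)\|_\nu\ge\Big(\frac1{\sqrt2}-\frac14\Big)\frac1{\sqrt{C_\Delta}}\ge\frac1{\sqrt{5C_\Delta}} .$$

*Stage 3: concentration.* If $\nu$ is empirical, condition on start states for which the claim of Stage 2 holds. In either case the weights are fixed and the trajectories are independent.

Given $S^i=s$, we have $\Pr(\tau_i\ge t,\,S_t=s')=K^{t-1}(s,s')$. Hence $\mathsf R_i$ and $\mathsf N_i$ have conditional means $R(s)$ and $N(s)$. The means of $\hat R_s$ and $\hat N_s$ are therefore
$$R_s=\mathbb E_\nu[w_sR],\qquad N_s=\mathbb E_\nu[w_sN].$$

Next, $0\le\mathsf R_i\le\mathsf N_i\le\tau_i$. Given its start state, $\tau_i$ is stochastically dominated by a geometric variable of mean $1/p$, whose $j$-th moment is at most $j!/p^j$. Let $Z_i$ be either $w_s(S^i)\mathsf R_i$ or $w_s(S^i)\mathsf N_i$. For all $j\ge2$,
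$$\sum_i\mathbb E|Z_i|^j\le\frac{j!}2\,v_0B^{j-2},\qquad\text{where }v_0=\frac{2k\|w_s\|_\nu^2}{p^2},\quad B=\frac{\|w_s\|_\infty}p .$$
Under this moment condition, Bernstein's inequality gives $|\sum_i(Z_i-\mathbb EZ_i)|\le\sqrt{2v_0\Lambda}+B\Lambda$, except with probability $2e^{-\Lambda}$ (Boucheron et al., 2013, Theorem 2.10).

Now use Eq. (17), the inequality $1-\Delta\ge p$, and a union bound. With probability at least $1-\delta/3$, for all $s$,
$$\max\big\{|\hat R_s-R_s|,\,|\hat N_s-N_s|\big\}\le b_s\Big(\frac2{p^2}\sqrt{\frac{C\Lambda}k}+\frac{C\Lambda}{p^3k}\Big)\le\xi b_s .\tag{20}$$

*Stage 4: the error.* Lemma 1 gives $|N-c|\le c\Delta$. Since $\mathbb E_\nu w_s=1$, it follows that $|N_s-c|\le c\Delta\,\mathbb E_\nu|w_s|=c(1-b_s)$. As $1\le c\le H$,
$$b_s\le N_s\le2H .\tag{21}$$
Together with Eq. (20), this gives $b_s/2\le\hat N_s\le5H/2$.

The function $A=R-\rho N=\underline V-\min\underline V$ belongs to $\mathcal F$, so $R_s-\rho N_s=A(s)$. Because $0\le\rho\le1$,
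$$|\hat R_s-\rho\hat N_s-A(s)|\le2\xi b_s .\tag{22}$$
We have $A\ge0$, so $\hat R_s/\hat N_s\ge\rho-4\xi$ for every $s$. At a state where $A$ vanishes, this ratio is at most $\rho+4\xi$. Hence $|\hat\rho-\rho|\le4\xi$, and
$$|\hat V(s)-\underline V(s)|\le(H+\hat N_s)\,|\hat\rho-\rho|+2\xi b_s\le16\,\xi H=\epsilon H .\qquad\square$$

**Theorem 3 (Two-Sided Realizability).**

*Proof.* If $\underline V,\overline V\in\mathcal F$, the last part of Lemma 1 gives $N\in\mathcal F$. With threshold $0$, Lemma 2 gives $b_s=1$ and $N_s=N(s)\in[1,H]$, which is Eq. (21). The rest of the proof of Thm. 2 requires of the threshold only that $1-\Delta\ge p$. It therefore goes through with $C_0$.

Replacing each reward $Y$ by $1-Y$ leaves $N$ unchanged and turns the lower bound into $H-\overline V\in\mathcal F$. So the same estimator learns $\overline V$.

For the converse, apply Thm. 1 with $q$ replaced by $p$. This makes $\Delta=0$ and does not decrease $\eta$. In the resulting instances $\sigma\equiv p$, so $N$ is constant. By Lemma 1, $\overline V-\underline V$ is constant, and hence $\overline V\in\mathcal F$. $\square$

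**Theorem 4 (Hypercube).**

*Proof.* For $u(s)=u_0+\sum_{i=1}^Du_is_i$, we have $\|u\|_\infty=\sum_{i\ge0}|u_i|$ and $\|u\|_\mu^2=\sum_{i\ge0}u_i^2$. This gives $C_0=D+1$.

For the lower bound on $C_\Delta$, take $u(s)=\frac1D\sum_is_i$. Then $\psi_\Delta(u)^2\le\mathbb 1_{|u|>\Delta}$, and Chernoff's bound gives $\mu(|u|>\Delta)\le2e^{-DJ(\Delta)}$.

For the upper bound, let $\|u\|_\infty=1$. After negating $u$ and flipping coordinates as needed, all its coefficients are nonnegative. Choose an integer $j$ with
$$t=2j/D-1\in[\Delta+1/D,\ \Delta+3/D],$$
and let $L$ be the set of states with exactly $j$ positive coordinates. The average of $u$ over $L$ is $u_0+t\sum_{i\ge1}u_i\ge t$. Since $\psi_\Delta^2$ is convex, the average of $\psi_\Delta(u)^2$ over $L$ is at least $(t-\Delta)^2\ge D^{-2}$.

The standard binomial estimate gives $\mu(L)\ge e^{-DJ(t)}/(D+1)$. Therefore $\mathbb E_\mu[\psi_\Delta(u)^2]\ge(D+1)^{-3}e^{-DJ(\Delta+3/D)}$. $\square$

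**Theorem 5 (Divergence for Every Trace).**

*Proof.* We compute the mean update, show that it extrapolates $N$ to a negative number, and then exhibit an unstable direction.

*Stage 1: the mean update.* Let $\mathcal S=\{1,2,3\}$, $p=\eta=1/4$, $q=3/4$, and
$$\mu=(0.49,\,0.49,\,0.02),\qquad\sigma=(\tfrac14,\tfrac34,\tfrac34),\qquad\phi(1)=\binom13,\quad\phi(2)=\binom12,\quad\phi(3)=\binom10 .$$
Use the target, rewards and transitions from the proof of Thm. 1, with this $\sigma$, with $\theta=0$, and with $s^*=3$. The logs are stationary, and $C_\Delta\le1/0.02=50$.

By Eq. (10), $\underline V\equiv H/8$. It is represented by $\beta^*=(H/8)\phi(3)$. Also $N=(h,\ell,\ell)$, and $h/\ell=(4-\gamma)/(4-3\gamma)\in(2,3)$.

Write $\tilde V=V-\underline V$. Since $\underline V$ is constant, the mean of $\delta_t$ given the past and $S_t=s$ is
$$B(s)=\frac{-\tilde V(s)+\big(1-(1-\gamma)N(s)\big)\min\tilde V}{N(s)} .$$
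A trace started at $s$ survives $i$ steps with probability $(1-\sigma(s))^i$, and in that event the state is still $s$. By stationarity,
$$\mathbb E\Big[\sum_{t=1}^T\delta_te_t\,\Big|\,\beta_k\Big]=\sum_s\mu(s)a(s)B(s)\phi(s),\qquad a(s)=\sum_{i=0}^{T-1}(T-i)\big(\gamma\lambda(1-\sigma(s))\big)^i .$$
Put $\omega_s=\mu(s)a(s)/N(s)>0$. The mean update then equals $-G(\beta_k-\beta^*)+\mathbf b\min\tilde V$, where
$$G=\sum_s\omega_s\phi(s)\phi(s)^\top,\qquad\mathbf b=\sum_s\omega_s\big(1-(1-\gamma)N(s)\big)\phi(s).\tag{23}$$

*Stage 2: a negative duration.* Let $\Pi$ be the orthogonal projection onto $\mathcal F$ under the weights $\omega$. The orthogonal complement of $\mathcal F$ is spanned by $(2/\omega_1,-3/\omega_2,1/\omega_3)$. Hence
$$(\Pi N)(3)=\ell-\frac{2(h-\ell)}{1+4\omega_3/\omega_1+9\omega_3/\omega_2}.$$
Since $a(3)=a(2)\le a(1)$ and $h<3\ell$, we have $\omega_3/\omega_2=2/49$ and $\omega_3/\omega_1\le6/49$. The denominator is thus less than $2$, and $(\Pi N)(3)<2\ell-h<0$. It follows that
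$$\phi(3)^\top G^{-1}\mathbf b=1-(1-\gamma)(\Pi N)(3)>1 .$$

*Stage 3: the unstable direction.* The function $\kappa\mapsto\phi(3)^\top(G+\kappa I)^{-1}\mathbf b$ is continuous on $[0,\infty)$ and tends to zero. So it equals $1$ at some $\kappa>0$. Let
$$\mathbf v=(G+\kappa I)^{-1}\phi(3),\qquad W_k=\mathbf v^\top(\beta_k-\beta^*).$$
Then $\mathbf v^\top\mathbf b=1$ and $\mathbf v^\top G=\phi(3)^\top-\kappa\mathbf v^\top$. Therefore
$$\mathbb E[W_{k+1}\mid\beta_k]=W_k+\alpha_k\big(\kappa W_k-\tilde V(3)+\min\tilde V\big)\le(1+\kappa\alpha_k)W_k .$$
Each $\beta_k$ takes finitely many values, so all expectations exist. Moreover,
$$W_0=-(H/8)\,\phi(3)^\top(G+\kappa I)^{-1}\phi(3)<0 .$$
We conclude that $\mathbb EW_k\le W_0\prod_{j<k}(1+\kappa\alpha_j)\to-\infty$. $\square$

## C ADDITIONAL EXAMPLES

The two examples below attain the two ends of the range $C_0\le C_\Delta\le1/\min_s\mu(s)$.

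**State Aggregation.** Let $\mathcal F$ consist of the functions that are constant on the cells of a partition. If $\|u\|_\infty=1$, then $\psi_\Delta(u)=1$ on some cell. So the indicator of the lightest cell attains the minimum in Eq. (5). For every $\Delta$, we get that $C_\Delta=C_0$ is the reciprocal of that cell's mass. In the tabular case it is $1/\min_s\mu(s)$.

**Two Features.** Let $\Delta>0$, and let $\mu$ be uniform on an odd number $|\mathcal S|\ge3$ of states. Let $u$ equal $1$ at one state, $\Delta$ on half of the others, and $-\Delta$ on the rest. Put $\mathcal F=\operatorname{span}\{1,u\}$.

Then $\psi_\Delta(u)$ is the indicator of a single state, so $C_\Delta=|\mathcal S|$. On the other hand, $|u-\mathbb E_\mu u|\le4/3$ and $\operatorname{Var}_\mu(u)\ge2\Delta^2/3$, so
$$C_0=1+\frac{\|u-\mathbb E_\mu u\|_\infty^2}{\operatorname{Var}_\mu(u)}\le1+\frac3{\Delta^2}.$$
Under the conditions of Thm. 1, two features of bounded leverage can therefore require $\Omega(|\mathcal S|/\epsilon^2)$ transitions. Up to a logarithm, this is the cost of using a table.
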